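# Link Rate Selection with Recurring Random Channel States: Average Regret up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rate selection from ACK/NACK feedback over a block-fading link with $Q$ recurring states, horizon $T$, and blocks of at least $L$ slots. Tang, Hou, Wang and Song bound the regret in this model through the smallest separation between two states. We ask how small the regret can be when no separation is promised. The success probability vectors of the states are drawn independently from a bounded density that is bounded away from zero on the decreasing vectors, and the state sequence is chosen without seeing them. Let $M=T/L$ and $P=\min\{M,Q^2\}$. For a fixed rate set, $Q\ge2$, $M\ge3$ and sufficiently large $L$, we prove that the optimal average regret is of order
$$\min\left\{Q^{2/3}T^{1/3}+Q^{3/7}P^{4/7}T^{2/7}+Q^{1/4}M^{3/4}T^{1/4},\;M^{2/3}T^{1/3}\right\},$$
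up to a factor $\log^3T$. The lower bound holds for every policy. The matching algorithm knows $Q$, $L$ and $T$, and keeps a catalogue of past states that tells it when to probe.

## I. Introduction

A transmitter without channel state information must learn its best rate from acknowledgments [1], [2]. Under block fading it must also notice when the channel changes. Tang et al. [3] model the channel by $Q$ states and combine Thompson Sampling with a change detector. Their regret bound for $M$ changes is at best $O(\sqrt{MT}\log MT)$. Both their tuning and their coherence time condition involve $\delta_{\min}^{-2}$, where $\delta_{\min}$ is the least difference between two states at any rate.

If the states are drawn from the uniform priors used in [3], then $\delta_{\min}>0$ almost surely, but $\delta_{\min}^{-2}$ has infinite mean. Separation therefore does not tell us what is achievable on average. The algorithms of [3] also discard their data at each alarm, which leaves open the value of remembering states.

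For general piecewise-stationary bandits with a fixed number of arms, regret $\tilde O(\sqrt{MT})$ is achievable [4]–[6], and changes that leave the played arm untouched force regret $\Omega(\sqrt T)$ [7]. Forced exploration is unnecessary when all arms change by enough. This was shown for pricing in [8] and for bandits in [9], [10]. The guarantees in [9], [10] either depend on the sizes of the changes or are again of order $\sqrt{MT}$.

Randomly drawn means are studied empirically in [11], and the Bayesian analysis in [12] gives $\tilde O(\sqrt{MT})$ for $M$ switches. Recurrence has been used in latent bandits [13], in bandits with few optimal arms [14], [15], and in tracking a fully observed mean [16]. To our knowledge, none of these works determines the average regret as a function of the number of states.

We determine it up to logarithmic factors, for independent random states and a state sequence chosen independently of them. The answer separates three costs: entering a new state, making a new transition between states already seen, and repeating a transition. The second has exponent $2/7$. It arises because suboptimal rates of a state must be measured before the transmitter knows which measurements will matter. For fixed $Q$ the optimal regret is $\tilde\Theta(T^{1/3}+T/L^{3/4})$, compared with $\sqrt{MT}=T/L^{1/2}$. We also find the number of states beyond which recurrence stops helping.

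Section II gives the model. Section III presents the lower bound and Section IV the algorithm. Section V compares the regimes, and Section VI concludes. Proofs are in the appendices.

## II. Problem Formulation

There are $R\ge2$ rates $0<r_1<\dots<r_R\le1$. In slot $t$ the channel is in state $h(t)\in\{1,\dots,Q\}$. The transmitter chooses a rate index $i(t)$ and observes an independent success with probability $\theta_{h(t),i(t)}$. Write $\mu_{q,i}=r_i\theta_{q,i}$ for the throughput and $j^*(q)$ for the best rate in state $q$.

The rows $\theta_1,\dots,\theta_Q$ form the *table*. They are independent with a common density $p$ on $[0,1]^R$ such that
$$p\le\rho\ \text{ everywhere},\qquad p\ge1/\rho\ \text{ on }\ \Theta=\{y:1>y_1>\dots>y_R>0\}.\tag{1}$$
This covers both priors of [3], namely the uniform laws on the cube and on $\Theta$. The best rate is almost surely unique.

A *schedule* is a deterministic sequence $h$ in which every block (maximal constant run), including the first and the last, has at least $L$ slots. It has at most $M=T/L$ blocks. A policy may be randomized and may know $Q,L,T$ and $p$. It is told neither the table nor the schedule.

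*Problem:* Determine
$$V(Q,L,T)=\inf_\pi\max_h\ \mathbb E\sum_{t=1}^T\left(\mu_{h(t),j^*(h(t))}-\mu_{h(t),i(t)}\right),$$
where the expectation includes the table.

Throughout, $Q\ge2$, $T\ge3L$ and $L\ge L_0$ are integers. The positive constants $c,C,L_0$ depend only on the rates and $\rho$, and $c,C$ may change from line to line.

With $P=\min\{M,Q^2\}$, define $\Phi(Q)=\Phi_1+\Phi_2+\Phi_3$, where
$$\Phi_1=Q^{2/3}T^{1/3},\qquad \Phi_2=Q^{3/7}P^{4/7}T^{2/7},\qquad \Phi_3=M(QL)^{1/4}.$$
Also define
$$Q_*=\min\{M,\ L^{1/3},\ (M^2T)^{1/9}\}.$$
For $Q\le Q_*$ we have
$$Q^9\le P^2T,\qquad \max_i\Phi_i\le ML^{1/3}=M^{2/3}T^{1/3}.\tag{2}$$
The first inequality is immediate if $P=M$. If $P=Q^2$, it follows from $Q^5\le ML$. The second follows by substitution.

At $Q=Q_*$, one of the $\Phi_i$ equals $ML^{1/3}$. For the third candidate in $Q_*$, note that $(M^2T)^{1/9}\le L^{1/3}$ gives $M^3\le L^2$, hence $P=M$. Thus $\Phi(\min\{Q,Q_*\})$ is within a factor of three of the expression in the abstract.

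## III. Regret Lower Bound

### A. Hiding One Change

Let $\gamma=\min\{r_1/4,(r_R-r_1)/6\}$ and $J=[1/2,1/2+\gamma]\subset[1/2,2/3]$. A row $y\in\Theta$ with $y_1\in J$ has

- *type A* if $y_2,\dots,y_R\in(0,r_1/4)$;
- *type B* if $y_2,\dots,y_R\in(1/2-\gamma,1/2)$.

In type A, rate 1 beats every other rate by at least $\gamma$. In type B, rate $R$ beats rate 1 by at least $\gamma$. By (1), for either type and every interval $I\subset J$,
$$\Pr(y\text{ has that type and }y_1\in I)\ge c|I|.\tag{3}$$
Call $y'$ an *$n$-twin* of $y$ if $y'$ has type B and $|y'_1-y_1|\le n^{-1/2}$.

Let $n\le\ell$ be positive integers. An *$(\ell,n)$-period* consists of $3\ell$ slots and has a *source* state and a *target* state. With probability $1/2$ the channel stays in the source throughout. Otherwise it moves to the target after slot $\ell+Un$, where $U$ is uniform on $\{0,\dots,\lfloor\ell/n\rfloor-1\}$. The coin and $U$ are independent of everything else.

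**Lemma 1.** *Condition on the past before an $(\ell,n)$-period, on the source row, and on any further information about the table. Suppose that the source has type A and that the target is its $n$-twin with conditional probability at least $f$. Then the conditional expected regret in the period is at least $c\min\{\ell/n,fn\}$.*

The proof, in Appendix A, adapts the argument of Garivier and Moulines [7], which places a change in a window that the policy rarely explores.

### B. Regret Analysis

Three ways of joining periods give the following result, proved in Appendix B.

**Theorem 1.** *Under the assumptions of Section II,*
$$V(Q,L,T)\ge c\,\Phi(\min\{Q,Q_*\}).$$
*For $Q\le Q_*$, the lower bound $c\Phi_3$ holds even if the policy is told the table.*

## IV. Attaining the Bound with a Catalogue of States

The algorithm has four parameters $m\le F\le H\le G$, all powers of two, with $2R\le G\le L/(10R)$. Put $\Lambda=2\log T$ and $x_n=\sqrt{\Lambda/n}$.

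Time is divided into *rounds* of $R$ slots. The algorithm maintains an *incumbent* rate $a$ and a set of *active* rates. Slot $j$ of a round carries rate $j$ if $j$ is the incumbent, is active, or is being inspected (Section IV-C). Otherwise the slot carries the incumbent and its outcome is ignored.

Let $Y_j(t)$ be the outcome that rate $j$ would have in slot $j$ of round $t$. We call $Y_a(t)$ the *pilot*. A *review* makes all rates active. We start with $a=1$, a review at time 0, and two empty lists: the *survey list* and the *audit list*. The following three steps are performed in order at the end of each round $t$.

### A. Link Rate Selection

Suppose that $j\ne a$ was active and $a$ was the incumbent in each of the last $k\le G$ rounds. Let $D_{j,k}$ be the mean of $r_jY_j-r_aY_a$ over those rounds.

If $D_{j,k}>2x_k$ for some $(j,k)$, one such $j$ is *promoted* to incumbent. Otherwise, deactivate each $j$ for which $D_{j,k}<-2x_k$ on some window lying entirely after the latest review. This is a form of successive elimination [17].

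### B. Change-Point Detection

For each power of two $n\le G$ dividing $t$, let $y_n$ and $y_n'$ be the pilot means over rounds $(t-n,t]$ and $(t-3n,t-2n]$. Hold a review if one of the following is true for some such $n$:

- **(a)** $n=G$, or $t<3n$, or a promotion occurred at the end of a round in $(t-3n,t]$;
- **(b)** $|y_n-y'_n|>2x_n$;
- **(c)** $n=H$ and the survey list contains $(a,y)$ with $|y-y_n|\le2x_m$;
- **(d)** $n=F$ and the audit list contains $(a,y)$ with $|y-y_n|\le2x_F$.

In particular, every promotion causes a review. Rule (b) is a multiscale version of the two-window test of [3], [6]. Rules (c) and (d) increase probing when the pilot resembles a state in which the incumbent is suboptimal.

### C. Building the Catalogue

If the latest promotion occurred exactly $2G$ rounds ago, an *inspection* begins. Its two parts run in parallel and do not alter the active set.

- **Survey.** Form the key $(a,\lfloor y/x_G\rfloor)$, where $y$ is the pilot mean over the last $G$ rounds. If the key is new, store it and transmit every rate for $m$ rounds. Then, for each $i\ne a$, add $(i,\text{mean of }Y_i)$ to the survey list.
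- **Audit.** Suppose that $t\ge6G$ and that a single rate $b\ne a$ was the incumbent throughout $(t-6G,t-5G]$, with pilot mean $\bar y$. Transmit $b$ for up to $F$ rounds. Abandon the audit as soon as the mean of its first $k$ outcomes differs from $\bar y$ by more than $3x_k$. If it is never abandoned, add $(b,\text{mean of the }F\text{ outcomes})$ to the audit list.

An inspection lasts at most $F$ rounds, so inspections never overlap.

### D. Regret Analysis

The next lemma is proved in Appendix C.

**Lemma 2.** *For every schedule, the expected regret is at most*
$$C\Lambda^3\left[\frac TG+Q\sqrt G+Qm+\frac{QT}{H\sqrt m}+P\sqrt H+\frac{QT}{F^{3/2}}+M\sqrt F+MQ\right].\tag{4}$$
*With inspections disabled, it is at most $C\Lambda^3(T/G+M\sqrt G)$.*

Balancing the first two terms gives $\Phi_1$, the next three give $\Phi_2$, and the next two give $\Phi_3$. Appendix D chooses admissible parameters and proves the following.

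**Theorem 2.** *Under the assumptions of Section II, the algorithm can be tuned from $Q,L,T$ and $R$ so that its expected regret on every schedule is at most*
$$C\log^3T\cdot\Phi(\min\{Q,Q_*\}).$$

## V. Numerical Examples

The table lists exponents of $T$, computed from the formulas. Each of the three terms is the largest in one row, shown in bold. By Theorems 1 and 2, that entry is the exponent of $V$.

| $M$ | $Q$ | $\Phi_1$ | $\Phi_2$ | $\Phi_3$ | $M^{2/3}T^{1/3}$ | $\sqrt{MT}$ |
|---|---|---|---|---|---|---|
| 1/12 | 1/24 | **13/36** | 59/168 | 31/96 | 7/18 | 13/24 |
| 1/4 | 1/8 | 5/12 | **27/56** | 15/32 | 1/2 | 5/8 |
| 1/2 | 1/12 | 7/18 | 5/12 | **31/48** | 2/3 | 3/4 |

The rate $M^{2/3}T^{1/3}$ is attained, up to logarithms, without any catalogue. Once $Q\ge Q_*$, remembering states can therefore save at most logarithmic factors. The main content of the theorems is the range $Q<Q_*$.

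## VI. Conclusions

For independent random channel states and schedules chosen independently of them, we determined the optimal average regret of link rate selection up to a factor $\log^3T$. It lies below the $\sqrt{MT}$ rate by a power of the coherence time, apart from logarithms, and it stops depending on the number of states at $Q_*$.

These are statements about averages. When $Q$ is small, the lower bounds come from rare tables containing two nearly equal entries, and a typical table may be much easier. The dependence on the number of rates, the exact logarithmic factors, and adaptation to unknown $Q$ and $L$ remain open.

## Appendix A: Proof of Lemma 1

Let $K=\lfloor\ell/n\rfloor\ge\ell/(2n)$. For $0\le k<K$, let $E_k$ be the event that the policy uses only rate 1 in slots $(\ell+kn,\ell+(k+1)n]$ of the period. Let $p_k$ be the probability of $E_k^c$ when no switch occurs. The regret without a switch is at least $\gamma\sum_kp_k$.

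Now suppose that a switch to a fixed $n$-twin occurs with $U=k$. The history before window $k$ has the same law as without a switch. The event $E_k$ is determined by that history, the policy's randomness, and the $n$ potential outcomes of rate 1 in the window.

For $y,y'\in J$, the Bernoulli divergence is at most $(y-y')^2/(y'(1-y'))\le4.5(y-y')^2$. The two laws of these variables therefore have divergence at most $4.5$. The Bretagnolle–Huber inequality [18, Theorem 14.2] states that $\mathbb P(E^c)+\mathbb P'(E)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$. Hence, after the switch, $E_k$ has probability at least $c_0-p_k$, where $c_0=e^{-4.5}/2$. On $E_k$ the regret is at least $\gamma n$.

The expected regret is thus at least
$$\frac\gamma2\sum_{k<K}\left[p_k+\frac{fn}K(c_0-p_k)_+\right]\ge\frac{\gamma c_0}2\min\{K,fn\}.\qquad\blacksquare$$

## Appendix B: Proof of Theorem 1

A schedule need not use all states, and rounding $Q_*\ge2$ down changes $\Phi$ by at most a constant factor. We may therefore assume $2\le Q\le Q_*$. Put $k=\lfloor Q/2\rfloor$, and reserve $k$ states as sources and $k$ others as targets.

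Each construction concatenates periods with $\ell\ge L$ and extends the last block to time $T$. This gives a random admissible schedule independent of the table. Its average regret bounds the maximum over schedules from below. It suffices to obtain each $\Phi_i$ separately.

**1) New states.** Use $N=\min\{k,\lfloor M/3\rfloor\}\ge Q/6$ periods, with $\ell=\lfloor T/(3N)\rfloor$ and $n=\lfloor\ell^{2/3}\rfloor$. Give each period an unused source and an unused target. By (3), the source has type A with probability at least $c$, and Lemma 1 then applies with $f=cn^{-1/2}$. The regret is at least $cN\ell^{1/3}\ge c\Phi_1$.

**2) Repeated transitions.** Use $\lfloor M/3\rfloor$ periods with $\ell=L$ and $n=\lfloor\sqrt{kL}\rfloor$. Since $k^3\le L$, we have $k^2\le n\le L$. Keep one source, and draw the target uniformly in each period.

By (3), with probability at least $ck/\sqrt n$ the source has type A and some target is its $n$-twin. Condition on the whole table and apply Lemma 1 with $f=1/k$. Each period costs at least
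$$c\frac k{\sqrt n}\min\{L/n,n/k\}=c\sqrt n.$$
The total is at least $c\Phi_3$, even for a policy that knows the table.

**3) New transitions.** Set
$$N=\min\{k^2,\lfloor M/3\rfloor\},\quad \ell=\Big\lfloor\frac T{3N}\Big\rfloor,\quad z=\big\lceil(P^2T/Q^2)^{1/7}\big\rceil,\quad n=\big\lceil(\ell k/z)^{2/3}\big\rceil.$$
By (2), $z\ge Q$, and so $n\le\ell$. Writing $\asymp$ for equality up to constants, we have
$$N\asymp P,\qquad kz^2\asymp\Phi_2,\qquad \sqrt n\asymp(\ell k/z)^{1/3}\asymp z^2Q/P\ge z.\tag{5}$$
Use $N$ periods. The first source serves the first $k$ periods, the second source serves the next $k$, and so on. Draw the target uniformly in each period.

Divide $J$ into $z$ equal cells. At the start of a period, we condition on the following:

- the past, including the past schedule and target draws;
- the rows of the current and earlier sources;
- which targets have type B;
- for each target of type B, the cell of its first coordinate and the values of its other coordinates.

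Consider a type B target whose cell has left endpoint $y_0$. Suppose that rate 1 has been used $u$ times in this state, with $S$ successes. Call the target *open* if $u\le z^2$ and $|S-uy_0|\le2z$.

The rows are independent and the likelihood factorizes over states. The posterior density of the target's first coordinate $y$ is therefore proportional, on its cell, to the prior density times $y^S(1-y)^{u-S}$. For an open target, the logarithmic derivative of the latter factor has magnitude
$$\frac{|S-uy|}{y(1-y)}\le14z.$$
The cell has width $\gamma/z$, so this factor varies by a bounded ratio. By (1), *the posterior density of an open target is at least $cz$ throughout its cell.*

Next we count open targets. Generate the successive outcomes of rate 1 in each target from a pre-drawn sequence with partial sums $S_u$. Call a type B target with first coordinate $y$ *typical* if $\max_{u\le z^2}|S_u-uy|\le z$. Kolmogorov's maximal inequality gives this probability at least $3/4$. By (3) and independence, the expected number of cells containing a typical target is at least
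$$z\left(1-(1-c/z)^k\right)\ge c_1k$$
for a constant $c_1>0$, since $k\le z$. A typical target is open as long as $u\le z^2$.

Let $X$ count the type B targets in which rate 1 is used more than $z^2$ times by time $T$. The regret is at least $\gamma z^2\,\mathbb EX$. If $\mathbb EX\ge c_1k/2$, then (5) finishes the proof.

Otherwise, just before any source begins its service, the expected number of cells containing an open target is at least $c_1k/2$. The new source row is independent of these cells. By (3), with probability at least $ck/z$ it has type A and its first coordinate lies in one of them. Fix the open target of least index in that cell.

Consider any period served by this source. With conditional probability at least $(1-1/k)^{k-1}\ge1/e$, the fixed target was not drawn in the source's earlier periods, so it is still open. Lemma 1 then applies with
$$f=\frac{cz}k\min\{\gamma/z,n^{-1/2}\}\ge\frac{c'z}{k\sqrt n},$$
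where (5) gives the inequality for a constant $c'>0$. Each period therefore costs at least
$$c\,\frac kz\min\left\{\frac\ell n,\frac{z\sqrt n}k\right\}\ge c\sqrt n.$$
By (5), the total is at least $cN\sqrt n\ge c\Phi_2$. $\blacksquare$

## Appendix C: Proof of Lemma 2

Let $\mathcal E$ be the event that, for every $j$, every $n$ and every interval of $n$ rounds, the mean of $Y_j$ is within $x_n$ of its expectation given the table. Hoeffding's inequality and a union bound give $\Pr(\mathcal E^c)\le2/T^2$. We bound the regret on $\mathcal E$ by functions of the table and then take expectations. Rounds that straddle a change, together with leftover slots, cost at most $R(M+1)$.

**Notation.** Fix a block with state $q$ and preceding state $q^-$. Its *full rounds*, those contained in it, are $s+1,\dots,e$. Their number $\lambda=e-s$ is at least $L/R-2\ge8G$. We use the following terms.

- A promotion at the end of round $t$, and any inspection it causes, is *charged* to the last block with $s\le t$.
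- A *stretch* is a maximal run of full rounds with no review between them. The incumbent is constant in a stretch.
- The *delay* $\sigma$ is the time from the end of round $s$ to the first review at or after it. It is zero in the first block.

Put $\kappa=\sqrt{32R}$, $v=\kappa x_G$ and $d_{ij}=|\mu_{q,i}-\mu_{q,j}|$. State $q$ is *tied* if $d_{ij}\le v$ for some $i\ne j$. Define
$$n(d)=\lfloor16\Lambda/d^2\rfloor+1,\qquad g(d)=\mathbf 1\{d>v\}/d,$$
$$\delta(q,q')=\min_i|\theta_{q,i}-\theta_{q',i}|,\qquad W_n=\min\{n,\Lambda/\delta(q,q^-)^2\}.$$
Note that $d\,n(d)\le17\Lambda/d$.

By (1), each $d_{ij}$ has a bounded density. Two different pairs of rates give linearly independent differences, so their gaps have a bounded joint density. Also, $\Pr(\delta(q,q')\le x)\le Cx$ given either row. Hence
$$\Pr(q\text{ tied})\le Cv,\qquad \mathbb Eg(d_{ij})\le C\Lambda,\qquad \mathbb E[W_n\mid\text{either row}]\le C\sqrt{\Lambda n}.\tag{6}$$
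The last bound follows by integrating $\Pr(W_n>w)\le C\sqrt{\Lambda/w}$ over $0<w<n$.

The following facts are proved in Appendix E.

**Lemma 3.** *On $\mathcal E$, every block has these properties.*

1. *At most $R$ promotions occur at the ends of its full rounds.*
2. *After the delay, an incumbent whose gap to the best rate is $d>v$ lasts at most $n(d)$ consecutive full rounds.*
3. *In a stretch, a rate worse than the incumbent by $d>v$ is active for at most $n(d)$ rounds.*
4. *If the block is not the first and $a$ is the incumbent in round $s+1$, then $\sigma\le\min\{G,64\Lambda/|\theta_{q,a}-\theta_{q^-,a}|^2\}\le64W_G$.*
5. *If $q$ is untied, the incumbent is $j^*(q)$ from the end of round $s+2G$ through the end of round $e$. Exactly one inspection is charged to the block if some promotion is, and none otherwise. Its key is $(j^*(q),\lfloor y/x_G\rfloor)$ with $|y-\theta_{q,j^*(q)}|\le x_G$. Each entry $(i,y)$ that it lists has $i\ne j^*(q)$, and $|y-\theta_{q,i}|$ is at most $x_m$ for a survey and $x_F$ for an audit.*
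6. *If $q$ and $q^-$ are untied, an audit is charged to the block exactly when $b=j^*(q^-)\ne j^*(q)$. It tests rate $b$, lasts at most $26W_F$ rounds, and lists an entry if $|\theta_{q,b}-\theta_{q^-,b}|\le x_F$. An untied first block has no audit.*

Outside inspections, the regret of slot $j$ in a full round is at most the incumbent's gap, plus $(\mu_{q,a}-\mu_{q,j})_+$ if $j$ is active. By (6), gaps of size at most $v$ contribute at most $CTv^2\le C\Lambda T/G$ in expectation. We split the remaining regret into four parts.

**1) Incumbents after the delay.** By Lemma 3(1)–(2), they cost at most $C\Lambda\sum_{i<j}g(d_{ij})$ per block. The expected total is at most $C\Lambda^2M$.

**2) Inspections.** Each untied state has at most three possible keys. Surveys charged to untied blocks therefore cost at most $CQm$ in total. If $q$ and $q^-$ are untied, the audit costs at most $CW_F$. One of them is tied with probability at most $Cv$, and then the block's at most $R+1$ inspections cost at most $CF$. Since $vF\le\kappa\sqrt{\Lambda F}$, the expected total is at most $C(Qm+M\sqrt{\Lambda F})$.

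**3) Active rates.** Fix a block and rates $a,j$, and consider tables with $\mu_{q,a}-\mu_{q,j}>v$. By Lemma 3(3), rate $j$ loses at most $17\Lambda g(d_{aj})$ relative to $a$ in each stretch with incumbent $a$. We count these stretches through the reviews that start them.

By Lemma 3(1), at most $\lambda/G+C\Lambda$ reviews come from rule (a) or from a test whose interval $(t-3n,t]$ is not contained in the block. On $\mathcal E$, rule (b) causes no other review. Call the remaining ones *list reviews*. There are at most $\lambda/F$ of them, and at most $\lambda/H$ come from rule (c).

Let $Z$ be the event that at least one of the following holds:

- a state other than $q$ is tied;
- a pair of rates other than $\{a,j\}$ has gap at most $\kappa x_F$ in state $q$;
- $\delta(q,q')\le4x_F$ for some $q'\ne q$.

Let $Z'$ be the event that $\delta(q,q')\le4x_m$ for some $q'\ne q$. Independence of the rows and the joint density bound give
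$$\mathbb E[g(d_{aj})\mathbf 1_Z]\le C\Lambda Qx_F,\qquad \mathbb E[g(d_{aj})\mathbf 1_{Z'}]\le C\Lambda Qx_m.\tag{7}$$

Suppose that $Z$ fails. Since $d_{aj}>v$ and $\kappa x_F\ge v$, no state is tied. By Lemma 3(5), a list review with incumbent $a$ requires a state $q'$ with $j^*(q')\ne a$. For this state, $|\theta_{q,a}-\theta_{q',a}|$ is at most $4x_m$ under rule (c), or at most $4x_F$ under rule (d).

If $q'\ne q$, the rule must be (c), and $Z'$ holds. If $q'=q$, then $a$ is not best. The pair $\{a,j^*(q)\}$ differs from $\{a,j\}$, so its gap $d$ exceeds $\kappa x_F$, and $n(d)\le F$. List reviews occur at multiples of $F$, so Lemma 3(1)–(2) allows at most $C$ reviews of this kind.

The number of stretches with incumbent $a$ is thus at most
$$\lambda/G+C\Lambda+\mathbf 1_Z\,\lambda/F+\mathbf 1_{Z'}\,\lambda/H.$$
Using (6) and (7), and summing over blocks and rate pairs, the expected cost is at most
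$$C\Lambda^3\left[\frac TG+M+\frac{QT}{F^{3/2}}+\frac{QT}{H\sqrt m}\right].$$

**4) Delays.** No promotion occurs before the first review. A delay therefore costs at most $R\sigma$, and costs nothing here if the incumbent in round $s+1$ is best.

For any state $q'$, at least one of $q,q^-$ differs from $q'$. Thus (6) gives
$$\mathbb E[W_G\mathbf 1\{q'\text{ tied}\}]\le Cv\sqrt{\Lambda G}\le C\Lambda.$$
Tables with a tied state consequently contribute at most $C\Lambda MQ$.

Assume now that no state is tied. By Lemma 3(5), either $\sigma=0$ or the incumbent in round $s+1$ is $b=j^*(q^-)$. Call a change *costly* if $b\ne j^*(q)$. Only costly changes contribute, and each causes an inspection. We divide them into four cases.

*The ordered pair $(q^-,q)$ has occurred before.* If $|\theta_{q,b}-\theta_{q^-,b}|>x_F$, Lemma 3(4) gives $\sigma\le64W_F$. Otherwise, the earlier audit listed $(b,y)$ with $|y-\theta_{q,b}|\le x_F$. At the multiple of $F$ in $[s+F,s+2F)$, rule (a) or (d) applies. Together with Lemma 3(4), this again gives $\sigma\le64W_F$. The expected total is at most $CM\sqrt{\Lambda F}$.

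*The pair is new, and $q$ has been surveyed.* The same argument with rule (c) gives $\sigma\le64W_H$. The schedule contains at most $P$ first occurrences of ordered pairs. The expected total is at most $CP\sqrt{\Lambda H}$.

*The pair is new, and $q$ is unsurveyed despite an earlier costly change into it.* Its key must have been taken by another state $q'$. Then $j^*(q')=j^*(q)$, so $q'\ne q^-$, and $\delta(q,q')\le3x_G$. Given $\theta_q$, the rows of $q'$ and $q^-$ are independent. The expected cost per change is at most $CQx_G\sqrt{\Lambda G}=C\Lambda Q$.

*This is the first costly change into $q$.* List the distinct predecessors $q_1,q_2,\dots$ of $q$ in the order in which they first precede it. The first costly change comes from $q_i$ only if $q_1,\dots,q_{i-1}$ all have best rate $j^*(q)$. By (3), no rate is best with probability more than $1-c$. Given $\theta_q$, this event thus has probability at most $(1-c)^{i-1}$, and it is independent of $\theta_{q_i}$. Summing (6) over $i$ and $q$ gives at most $CQ\sqrt{\Lambda G}$.

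Adding the four parts proves (4). With inspections disabled, there are no inspection costs and no list reviews. Bounding every delay by $64W_G$ then gives the second claim. $\blacksquare$

## Appendix D: Proof of Theorem 2

If $Q>Q_*$, disable inspections and let $G$ be the largest power of two not exceeding $L^{2/3}$. Lemma 2 gives $C\Lambda^3ML^{1/3}\le C\Lambda^3\Phi(Q_*)$.

If $Q\le Q_*$, write $\Phi=\Phi(Q)$ and $L'=L/(10R)$. Set
$$F=(\Phi/M)^2,\quad H=\min\{(\Phi/P)^2,L'\},\quad G=\min\{(\Phi/Q)^2,L'\},\quad m=\min\{\Phi/Q,F\}.$$
We have $Q\le P\le M$. By (2) and $\Phi\ge\Phi_3$, we also have $\sqrt{QL}\le F\le9L^{2/3}$. For large $L_0$, it follows that $1\le m\le F\le H\le G\le L'$ and $G\ge4R$. Rounding down to powers of two gives admissible parameters and changes (4) by at most a constant factor.

The terms $Q\sqrt G$, $Qm$, $P\sqrt H$ and $M\sqrt F$ are each at most $\Phi$. Since $Q^3\le L$, we have $MQ\le\Phi_3$. Next,
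$$\frac TG\le\frac{\Phi_1^3}{\Phi^2}+10RM\le C\Phi,\qquad \frac{QT}{F^{3/2}}=\frac{\Phi_3^4}{\Phi^3}\le\Phi.$$

It remains to bound $QT/(H\sqrt m)$. If $m=F$, it is at most $QT/F^{3/2}$. If $H=L'$, it is at most $10RMQ$. In the remaining case,
$$\frac{QT}{H\sqrt m}=\frac{Q^{3/2}P^2T}{\Phi^{5/2}}=\frac{\Phi_2^{7/2}}{\Phi^{5/2}}\le\Phi.\qquad\blacksquare$$

## Appendix E: Proof of Lemma 3

On $\mathcal E$, any comparison whose window lies in the block satisfies
$$|D_{j,k}-(\mu_{q,j}-\mu_{q,a})|\le2x_k.\tag{8}$$
For $d>v$, we have $4x_{n(d)}<d$ and $n(d)\le G/(2R)+1\le G/R$.

*Property 1.* After the first such promotion, every comparison window lies in the block. By (8), each later promotion strictly improves the incumbent, so there are at most $R-1$ more.

*Properties 2 and 3.* After the delay, deactivation uses only windows in the block. By (8), the best rate is never deactivated. If it is deposed, the accompanying review activates it. It is therefore always active or the incumbent, and (8) with $k=n(d)$ forces a promotion. Likewise, after $n(d)$ rounds of a stretch, a rate worse by $d$ has been deactivated unless the stretch has ended.

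*Property 4.* Rule (a) gives $\sigma\le G$. Put $\delta_a=|\theta_{q,a}-\theta_{q^-,a}|$, and let $n\le32\Lambda/\delta_a^2$ be the least power of two exceeding $16\Lambda/\delta_a^2$. If $n>G$, we are done.

Otherwise, let $t$ be the multiple of $n$ in $[s+n,s+2n)$. If rule (a) fails at $(t,n)$, the incumbent is $a$ throughout $(t-3n,t]$. The two test windows lie in the new and the old block, respectively. Hence $|y_n-y_n'|\ge\delta_a-2x_n>2x_n$, and rule (b) applies. Thus $\sigma<2n$.

*Property 5.* By the end of round $s+G$, the delay is over and every comparison window lies in the block. From then on, promotions improve the incumbent, and a suboptimal incumbent lasts at most $G/R$ rounds. The best rate is therefore installed by the end of round $s+2G$ and is not deposed within the block.

All promotions charged to the block lie in $[s,s+2G]$, so exactly the last one causes an inspection. This inspection begins at a time $\tau\in[s+2G,s+4G]$. Its key window and all its transmissions lie in the block, with incumbent $j^*(q)$. The accuracy claims follow from $\mathcal E$.

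*Property 6.* If $b\ne j^*(q)$, Property 5 for the two blocks shows that a promotion is charged to the new one. For any inspection charged to the new block, the audit's reference window lies in $(s-4G,s-G]$. These are full rounds of the preceding block, with incumbent $b$. So an audit occurs exactly when $b\ne j^*(q)$, and $|\bar y-\theta_{q^-,b}|\le x_G$.

After $k\le F$ rounds, the distance between the audit mean and $\bar y$ is within $2x_k$ of $\delta_b=|\theta_{q,b}-\theta_{q^-,b}|$. If $\delta_b\le x_F$, the audit is never abandoned. Once $\delta_b>5x_k$, it must be abandoned. Its length is therefore at most $\min\{F,25\Lambda/\delta_b^2+1\}\le26W_F$. In an untied first block, $\tau\le4G<6G$, so no audit occurs. $\blacksquare$
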